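# Towards the Temperature Limit of Efficient Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a quantum Hamiltonian from copies of its Gibbs state is the quantum version of learning a Markov random field. Classical models can be learned in time polynomial in the system size $n$, the inverse accuracy $1/\epsilon$ and $e^{\beta}$, where $\beta$ is the inverse temperature. For quantum models, such a bound was known only on lattices or at high temperature. We prove it for every $k$-local Hamiltonian of bounded degree, with an arbitrary and unknown interaction graph. The running time is $\tilde O(e^{O(\beta)}n^{O(k)}(\beta\epsilon)^{-2})$, so polynomial-time learning is possible up to the information-theoretic limit $\beta=O(\log n)$. For all-to-all Hamiltonians with no degree bound and $\ell_1$ width $\lambda$, we prove the same bound with $e^{O(\beta)}$ replaced by $e^{O(\Lambda\log(1+\Lambda))}$, where $\Lambda=\max\{1,\beta\lambda\}$. Both algorithms take projected stochastic steps along a measurable vector field that factors as a positive matrix times the parameter error. We borrow this way of analyzing the iteration from recent work on reinforcement learning from human feedback (RLHF).

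## 1. Introduction

Given copies of $\rho\propto e^{-\beta\sum_Ph_PP}$, where $P$ ranges over Pauli strings on at most $k$ of $n$ qubits, we want to estimate every $h_P$ to accuracy $\epsilon$. This is the realizable training problem for fully visible quantum Boltzmann machines. It requires $\Omega(e^{\beta}(\beta\epsilon)^{-2}\log n)$ copies (Haah et al., 2024). In the classical case, time $e^{O(\beta\lambda)}n^{O(k)}\mathrm{poly}(1/\epsilon)$ suffices for fixed $k$, whatever the graph (Klivans & Meka, 2017).

The quantum guarantees fall short of this in two ways. First, on general bounded-degree graphs the temperature enters the exponent of the polynomial. The best such bound is $\mathrm{poly}(n)\,\epsilon^{-O(\beta^2)}$, and it needs the graph as input (Narayanan, 2024). Second, the algorithms that attain $e^{O(\beta)}$ rely on lattice geometry (Yang, 2026). Chen, Anshu & Nguyen (2025) pose expander graphs, long-range interactions and unknown graphs as open problems. We ask whether time $\mathrm{poly}(n,1/\epsilon,e^\beta)$ is possible with no geometry at all.

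Our starting point is the analysis of KL-regularized RLHF by Li et al. (2026). Their objective is not concave, but its gradient is $V(\theta)(\theta^*-\theta)$ for a covariance matrix $V(\theta)$. Small gradient steps therefore never move away from $\theta^*$, and a small gradient forces a small error in the directions that $V$ covers. We construct a field with this factorization that can be measured on single copies of $\rho$. Li et al. assume coverage. Here we have to prove it, and that is where the exponential dependence on temperature arises.

We obtain the following results.

- **Bounded degree, unknown graph (Theorem 2).** All coefficients can be learned in time $\tilde O(e^{O(\beta)}n^{O(k)}(\beta\epsilon)^{-2})$. The exponent of $\epsilon$ is optimal up to logarithms, and so is the linear order of $\beta$ in the exponent.
- **Bounded width, no degree bound (Theorem 3).** All coefficients can be learned in time $\tilde O(e^{O(\Lambda\log(1+\Lambda))}n^{O(k)}(\beta\epsilon)^{-2})$. This covers summable power-law and mean-field interactions. The main new ingredient is a coverage inequality that is linear in the error even when the error is dense (Theorem 1).

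To our knowledge, the first bound is new even for a known graph, and the second is the first for its class whose polynomial degree does not depend on temperature. Both use polynomially many copies in $n$, so on a known lattice they do not supersede the algorithms that use $O(\log n)$ copies.

Sections 2 and 3 give the background and the setting. Section 4 constructs the field, Section 5 proves coverage, and Section 6 analyzes the algorithms. All proofs are in the appendix.

## 2. Related Work

**Hamiltonian learning from Gibbs states.** Anshu et al. (2021) proved polynomial sample complexity. A recent strong convexity bound gives the maximum-entropy estimator the dependence $e^{O(\beta)}$ (arXiv:2612.44463), but that estimator is not known to be efficiently computable. At high temperature there are efficient algorithms for known graphs (Haah et al., 2024; Dong & Leng, 2026) and for unknown graphs (Lewis et al., 2026). At any temperature, Bakshi et al. (2024) achieved time $\mathrm{poly}(n)\,\epsilon^{-e^{O(\beta)}}$, which Narayanan (2024) improved as stated above.

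On lattices, Chen, Anshu & Nguyen (2025) use $\tilde O(e^{\mathrm{poly}(\beta)}\epsilon^{-2}\log n)$ copies. Their bound for general graphs is exponential in $1/\epsilon$. Yang (2026) reduces the lattice exponent to $O(\beta)$, and spin chains are solved optimally in arXiv:2612.29316. Bergamaschi (2026) learns an unknown lattice with $n^{\mathrm{poly}(\beta)}$ processing time. Wang et al. (2026) treat metastable states. Results for the random SYK model (Anshu et al., 2026; Schmidhuber & Zlokapa, 2026) are incomparable with ours, because its width grows polynomially with $n$.

**Monotone fields and thermal identities.** Estimation with strongly monotone stochastic fields is classical (Nemirovski et al., 2009; Juditsky & Nemirovski, 2019). Our field is similar in spirit to contrastive divergence (Hinton, 2002). Its Gaussian frequency filters come from Chen, Kastoryano & Gilyén (2023), and testing the Kubo–Martin–Schwinger (KMS) condition for a trial Hamiltonian follows Bakshi et al. (2024) and Chen, Anshu & Nguyen (2025). The positivity in Lemma 2 is a form of the identity between entropy production and Fisher information of Bergamaschi, Chen & Vazirani (2025). We give a direct proof.

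Lemma 5 refines the local anticoncentration argument of Anshu et al. (2021), using an imaginary-time estimate as in Arad et al. (2016). Lemma 8 is a Lieb–Robinson bound for multiple commutators, of the kind studied by Bru & de Siqueira Pedra (2017).

## 3. Formal Setting

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. For coefficient vectors we write $|\cdot|_p$. The set $\mathcal P$ consists of the nonidentity Pauli strings of weight $|P|\le k$, and $m=|\mathcal P|\le(4n)^k$. We write $P\ni i$ if $P$ acts on qubit $i$. We write $P\succeq B$ if $P$ agrees with $B$ on the support of $B$, and $P\succ B$ if also $P\ne B$.

Constants, including $C$, depend only on $k$, and on $\Delta$ under Assumption 2. In $n^{O(k)}$ the implied constant is absolute, and $e^{O(\beta)}$ means at most $Ce^{C\beta}$. The notation $\tilde O$ hides factors polylogarithmic in the bound and in $1/\delta$.

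### 3.1 Preliminaries

The learner knows $\beta$, $k$ and the bound $\lambda$ or $\Delta$ below. It does not know which coefficients are nonzero.

**Assumption 1 (Bounded width).** $\max_i\sum_{P\ni i}|h_P|\le\lambda$.

**Assumption 2 (Bounded degree).** Every $|h_P|\le1$, and each qubit lies in at most $\Delta$ strings with $h_P\neq0$. In this case we set $\lambda=\Delta$.

We absorb the temperature into the parameters. Let $\theta^*=\beta h$, $\Lambda=\max\{1,\beta\lambda\}$, and

$$\Theta=\Big\{\theta\in\mathbb R^{\mathcal P}:\ \max_i\sum_{P\ni i}|\theta_P|\le\Lambda\Big\}.$$

For a trial parameter $\theta\in\Theta$, put $d=\theta-\theta^*$ and

$$H=\sum_P\theta^*_PP,\qquad K=\sum_P\theta_PP,\qquad D=K-H,\qquad \rho=\frac{e^{-H}}{\operatorname{tr}e^{-H}},\qquad\psi=\rho^{1/2}.$$

Then $\|H\|,\|K\|\le n\Lambda$ and $\|\psi\|_2=1$. Time evolution always refers to the trial Hamiltonian: $X(z)=e^{izK}Xe^{-izK}$ for $z\in\mathbb C$.

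Running time counts two-qubit gates and classical arithmetic operations. Classical arithmetic is treated as exact, and this includes projections onto polytopes, which are convex quadratic programs of size $n^{O(k)}$.

## 4. Factorization of the Learning Field

For $A\in\mathcal P$ and $\omega\in\mathbb R$, define the filtered operator

$$A_\omega=\mathbb E_{t\sim N(0,1)}\,e^{-i\omega t}A(t).$$

For any matrix $X$, define the KMS residual

$$R_X(\tau)=\rho\,X(\tau-i/2)-X(\tau+i/2)\,\rho ,$$

which vanishes when $K=H$.

**Definition 1 (Learning field).** Independently draw $A$ uniformly from $\mathcal P$, $\omega$ from the standard Cauchy density, and $\tau$ from the density $g(\tau)=1/\cosh(\pi\tau)$. Set

$$G_P(\theta)=\mathbb E\Big[e^{-|\omega|/2}\operatorname{Re}\operatorname{tr}\big([P,A_\omega(\tau)]^\dagger R_{A_\omega}(\tau)\big)\Big],\qquad \mathcal I(\theta)=\langle G(\theta),\theta-\theta^*\rangle .$$

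The field can be measured with noise that does not depend on temperature.

**Lemma 1.** For $\theta\in\Theta$ and $P\in\mathcal P$, one copy of $\rho$ yields a variable $\hat G_P\in\{-5,5\}$ with mean $G_P(\theta)$. It can be sampled to total variation error $\gamma$ in time $n^{O(k)}\mathrm{poly}(\Lambda,\log(1/\gamma))$.

The next lemma plays the role of the gradient formula of Li et al.

**Lemma 2 (Factorization).** We have $G(\theta)=V(\theta)(\theta-\theta^*)$ for a real matrix $V(\theta)$ with positive semidefinite symmetric part. Moreover,

$$\mathcal I(\theta)\ge\frac1{\sqrt2}\,\mathbb E\Big[e^{-|\omega|/2}\int_{-1/2}^{1/2}\big\|\rho^{\frac14+\frac s2}\,[D,A_\omega(\tau-is/2)]\,\rho^{\frac14-\frac s2}\big\|_2^2\,ds\Big].\tag{1}$$

We use it through the following consequence, where $\omega_+=\max\{\omega,0\}$.

**Lemma 3.** For $\theta\in\Theta$, $A\in\mathcal P$ and $M\ge4n\Lambda$,

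$$\int_{-1}^1\!\int_{\mathbb R}\frac{e^{-\omega_+-2|\omega|/M}}{1+\omega^2}\,\big\|[D,A_\omega(\tau)]\psi\big\|_2^2\,d\omega\,d\tau\le CmM\,\mathcal I(\theta).\tag{2}$$

Thus $\mathcal I$ controls the energy-lowering components of $[D,A]$ at polynomial cost. A component that raises the energy by $\omega$ is discounted by $e^{-\omega}$.

## 5. Coverage of the Parameter Error

We now show that small $\mathcal I$ implies small parameter error. We treat sparse and dense errors separately.

### 5.1 Coverage of Sparse Errors

Taking adjoints exchanges the raising and lowering components. A norm with $\psi$ on both sides therefore avoids the discount. Define the convex function

$$S(\theta)=\max_{A\in\mathcal P,\ |A|=1}\|\psi[D,A]\psi\|_1 .$$

**Lemma 4.** For $\theta\in\Theta$ and $M\ge4n\Lambda$,

$$S(\theta)\le CM^2\sqrt{m\,\mathcal I(\theta)}+4e^{-M^2/16}\|D\|.$$

**Lemma 5.** Let $\alpha=1/(2k\Lambda)$ and $L=\max_{|A|=1}\|[D,A]\|$. For every $B\in\mathcal P$,

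$$|d_B|\le\sum_{P\succ B}|d_P|+2L^{1-\alpha}S(\theta)^\alpha .$$

When the error is sparse, $L$ is comparable to its largest coefficient. The power $1/\alpha$ then falls on a constant, which costs only $e^{O(\Lambda)}$.

### 5.2 Coverage of Dense Errors

For a dense error, $L$ can exceed the largest coefficient by a power of $n$, and Lemma 5 would cost $n^{O(\Lambda)}$. We avoid this by using the fact that $D$ is a polynomial of degree $k$ in the single-qubit Pauli operators.

**Theorem 1 (Strong monotonicity towards $\theta^*$).** Under Assumption 1, there is an explicit $\mu>0$ with $\mu^{-1}\le e^{O(\Lambda\log(1+\Lambda))}n^{4k-1}$ such that

$$\langle G(\theta),\theta-\theta^*\rangle\ge\mu\,|\theta-\theta^*|_2^2\qquad\text{for all }\theta\in\Theta .$$

The proof bounds $\|[D,W]\psi\|_2$, for any operator $W$, by the spread of $W$ times $\max_{A\in\mathcal P}\|[D,A]\psi\|_2$. The spread grows under time evolution at a rate independent of $n$. The high-frequency part of $[D,A]\psi$ can then be absorbed into the quantity being estimated, and no operator norm of $D$ appears.

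## 6. Learning under Gradient-Based Algorithms

Both algorithms use the update

$$\theta_{t+1}=\mathrm{Proj}_{\mathcal C}\big(\theta_t-\eta_t\hat G(\theta_t)\big),\tag{3}$$

where $\mathcal C\subseteq\Theta$ is convex and each step uses $m$ fresh copies. If $\theta^*\in\mathcal C$, then projection does not increase the distance to $\theta^*$, and Lemma 1 gives

$$\mathbb E|\theta_{t+1}-\theta^*|_2^2\le\mathbb E|\theta_t-\theta^*|_2^2-2\eta_t\,\mathbb E\,\mathcal I(\theta_t)+25m\eta_t^2.\tag{4}$$

### 6.1 Learning with Bounded Degree

Since the graph is unknown, the iterates need not be sparse. We run (3) in stages and confine each stage to a weighted $\ell_1$ neighborhood of the last sparse estimate.

**Theorem 2.** Under Assumption 2, let $\beta>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is an algorithm that uses

$$\mathsf N=e^{O(\beta)}\,n^{O(k)}\,(\beta\epsilon)^{-2}\log(1/\delta)$$

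copies of $\rho$ and time $\tilde O(\mathsf N)$. With probability at least $1-\delta$, it returns $\hat h$ with $|\hat h-h|_\infty\le\epsilon$ and $\operatorname{supp}\hat h\subseteq\operatorname{supp}h$.

In particular, it recovers the interaction graph whenever every nonzero $|h_P|$ exceeds $\epsilon$.

**Corollary 1.** Fix $k$ and $\Delta$. Let $\beta\ge1$ and $n^{-O(1)}\le\epsilon\le1/5$. Learning with success probability $2/3$ is possible in time $\mathrm{poly}(n)$ if and only if $\beta=O(\log n)$.

### 6.2 Learning with Bounded Width

By Theorem 1, no stages are needed here.

**Theorem 3.** Under Assumption 1, let $\beta>0$, $\epsilon\in(0,\lambda]$ and $\delta\in(0,1/2)$. There is an algorithm that uses

$$\mathsf N=e^{O(\Lambda\log(1+\Lambda))}\,n^{O(k)}\,(\beta\epsilon)^{-2}\log(1/\delta)$$

copies of $\rho$ and time $\tilde O(\mathsf N)$. With probability at least $1-\delta$, it returns $\hat h$ with $|\hat h-h|_\infty\le\epsilon$.

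For inverse-polynomial $\beta\epsilon$, the time is polynomial whenever $\beta\lambda=O(\log n/\log\log n)$. The guarantee includes the coefficients of weight less than $k$.

## 7. Concluding Discussion

At bounded degree, Hamiltonian learning takes polynomial time at every temperature where it takes polynomially many copies, and neither geometry nor knowledge of the graph is needed. Without a degree bound, our exponent is within a factor $\log(1+\Lambda)$ of optimal. We do not know whether that factor can be removed. We also leave open whether the same temperature dependence can be achieved with $O(\log n)$ copies on general graphs.

## Impact Statement

This work is theoretical. The algorithms assume exact Gibbs states and coherent simulation of the trial Hamiltonian, and we have not optimized their polynomial degrees for practical use.

# Appendix

## A. The Critical Lemma

**Proof of Lemma 2.** For any matrix $X$,

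$$\frac{d}{ds}\Big(\rho^{\frac12+s}X(\tau-is)\rho^{\frac12-s}\Big)=\rho^{\frac12+s}\,[K-H,X(\tau-is)]\,\rho^{\frac12-s}.$$

Integrating in $s$ gives

$$R_X(\tau)=\int_{-1/2}^{1/2}\rho^{\frac12+s}[D,X(\tau-is)]\rho^{\frac12-s}\,ds .$$

Let $W$ be Hermitian and fix $s$. For real $\tau$ we have $[W,X(\tau)]^\dagger=[X^\dagger(\tau),W]$. The function

$$z\mapsto g(z)\operatorname{tr}\Big([X^\dagger(z),W]\,\rho^{\frac12+s}[D,X(z-is)]\rho^{\frac12-s}\Big)$$

is holomorphic for $|\operatorname{Im}z|<1/2$. It decays exponentially in $|\operatorname{Re}z|$, uniformly for $|\operatorname{Im}z|\le1/4$. We may therefore move its integral from $\mathbb R$ to $\mathbb R+is/2$.

Write $X_{\tau,s}=X(\tau-is/2)$, and note that $X^\dagger(\tau+is/2)=X_{\tau,s}^\dagger$. We obtain

$$\int g(\tau)\operatorname{tr}\big([W,X(\tau)]^\dagger R_X(\tau)\big)d\tau=\int_{-1/2}^{1/2}\!\int g\big(\tau+\tfrac{is}2\big)\operatorname{tr}\Big([W,X_{\tau,s}]^\dagger\rho^{\frac12+s}[D,X_{\tau,s}]\rho^{\frac12-s}\Big)d\tau\,ds.\tag{5}$$

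Take $X=A_\omega$, multiply by $e^{-|\omega|/2}$, take real parts, and average over $A$ and $\omega$. With $\theta$ and $\rho$ held fixed, the right side is a real bilinear form in the Hermitian matrices $W$ and $D$. Its matrix in the basis $\mathcal P$ is $V(\theta)$.

When both arguments equal $W$, the trace on the right of (5) is $\|\rho^{\frac14+\frac s2}[W,X_{\tau,s}]\rho^{\frac14-\frac s2}\|_2^2$. For $|s|\le1/2$,

$$\operatorname{Re}g\big(\tau+\tfrac{is}2\big)=\frac{\cosh(\pi\tau)\cos(\pi s/2)}{\cosh^2(\pi\tau)-\sin^2(\pi s/2)}\ge\frac{g(\tau)}{\sqrt2}.$$

This proves positivity, and $W=D$ gives (1). ∎

## B. Proofs for Section 4

Let $\Pi_E$ be the spectral projections of $K$, and put $A^{[\nu]}=\sum_{E-E'=\nu}\Pi_EA\Pi_{E'}$. These components are orthogonal in the Hilbert–Schmidt inner product, and they vanish for $|\nu|>2n\Lambda$. We have

$$A_\omega(z)=\sum_\nu e^{i\nu z}e^{-(\nu-\omega)^2/2}A^{[\nu]}.$$

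For real $\tau$ and $y$, it follows that

$$A_\omega(\tau+iy)=e^{-y\omega+y^2/2}A_{\omega-y}(\tau),\qquad A_\omega(\tau)^\dagger=A_{-\omega}(\tau),\tag{6}$$

$$A=\frac{e^{\tau^2/2}}{\sqrt{2\pi}}\int e^{-i\omega\tau}A_\omega(\tau)\,d\omega.\tag{7}$$

**Proof of Lemma 1.** Draw independent standard normal variables $t$ and $t'$. Let $U=A(\tau+t)$ and $U'=A(\tau+t')$, both of which are Hermitian and unitary. By (6),

$$G_P=e^{1/8}\,\mathbb E\operatorname{Re}\Big[e^{i\omega(t-t')}\Big(e^{\frac{\omega-|\omega|}2-\frac{it'}2}\operatorname{tr}(\rho\,U'[U,P])-e^{\frac{-\omega-|\omega|}2+\frac{it'}2}\operatorname{tr}(\rho\,[U,P]U')\Big)\Big].$$

Expanding the commutators gives four terms $\operatorname{Re}(c\operatorname{tr}\rho Q)$, each with $Q$ unitary and $|c|\le e^{1/8}$. Choose one uniformly. A Hadamard test on one copy returns a sign with mean $\operatorname{Re}(c\operatorname{tr}\rho Q)/|c|$. Multiply this sign by $4|c|<5$, and round the result to $\pm5$ without bias.

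Truncating $\tau,t,t'$ at $O(\log(1/\gamma))$ and $\omega$ at $O(1/\gamma)$ changes the output law by $O(\gamma)$. So does rounding these variables to $O(\log(n\Lambda/\gamma))$ bits.

Finally, $K$ is a known combination of $m$ Pauli strings with $|\theta|_1\le n\Lambda$. Hence $e^{iuK}$ can be implemented to error $\gamma$ with $\mathrm{poly}(m,n,\Lambda,|u|,\log(1/\gamma))$ gates (Berry et al., 2015). ∎

**Proof of Lemma 3.** The integrand in (1) is nonnegative. We keep only the given $A$, the range $|\tau|\le1$, and those $s$ for which $y=-s/2$ lies in $[\frac14-\frac1M,\frac14]$.

Put $a=\frac14-y\in[0,1/M]$. For any matrix $Z$, working in an eigenbasis of $H$ gives

$$\|\rho^{\frac14-y}Z\rho^{\frac14+y}\|_2=\|\rho^a(Z\psi)\rho^{-a}\|_2\ge e^{-2a\|H\|}\|Z\psi\|_2\ge e^{-1/2}\|Z\psi\|_2 .$$

By (6),

$$e^{-|\omega|/2}\,\|[D,A_\omega(\tau+iy)]\psi\|_2^2\ge e^{-|\omega|/2-2y\omega}\,\|[D,A_{\omega-y}(\tau)]\psi\|_2^2 .$$

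The prefactor on the right is at least $e^{-\omega}$ for $\omega\ge0$, and it equals $e^{-2a|\omega|}$ for $\omega<0$. In both cases it is at least $e^{-\omega_+-2|\omega|/M}$.

Now shift $\omega$ by $y\in[0,1/4]$. This changes the prefactor bound and the Cauchy density by bounded factors. The retained range of $s$ has length $2/M$, the string $A$ has probability $1/m$, and $g$ is bounded below on $[-1,1]$. This gives (2). ∎

## C. Proofs for Section 5.1

**Proof of Lemma 4.** Fix $A$ and $|\tau|\le1$, and split the integral (7) at $|\omega|=M$.

Consider first the part with $|\omega|>M$. Since $|\nu|\le M/2$, it multiplies each $A^{[\nu]}$ by a scalar of modulus at most $e^{1/2}e^{-M^2/8}$. Its Hilbert–Schmidt norm, and hence its operator norm, is at most

$$e^{1/2}\,2^{n/2}e^{-M^2/8}\le2e^{-M^2/16}.$$

It therefore contributes at most $4e^{-M^2/16}\|D\|$ to $\|\psi[D,A]\psi\|_1$.

For the other part, let $Z_\omega=[D,A_\omega(\tau)]$. By (6), $Z_\omega^\dagger=-Z_{-\omega}$. Hölder's inequality gives

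$$\|\psi Z_\omega\psi\|_1=\|\psi Z_{-|\omega|}\psi\|_1\le\|Z_{-|\omega|}\psi\|_2 .$$

So this part contributes at most $C\int_{-M}^0\|Z_\omega\psi\|_2\,d\omega$. On $[-M,0]$, the reciprocal of the weight in (2) is at most $e^2(1+M^2)$. Averaging over $\tau\in[-1,1]$ and applying Cauchy–Schwarz bounds the contribution by $C(M^3\cdot mM\mathcal I)^{1/2}$. ∎

For $B\in\mathcal P$, define the derivative of $D$ along $B$ by

$$D^B=\sum_{P\succeq B}d_P\,BP=d_BI+\sum_{P\succ B}d_P\,BP.\tag{8}$$

It acts trivially on the support of $B$.

**Proof of Lemma 5.** Let $U$ be a Pauli string of weight at most $k$. A nonzero nested commutator of $U$ with $j$ terms of $H$ acts on at most $(j+1)k$ qubits. The terms of $H$ that meet those qubits have total absolute coefficient at most $(j+1)k\Lambda$. By induction, $\|\mathrm{ad}_H^jU\|\le(2k\Lambda)^jj!$. Summing the exponential series gives

$$\|\rho^{\pm\alpha/2}U\rho^{\mp\alpha/2}\|\le\sum_{j\ge0}(k\Lambda\alpha)^j=2 .$$

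We use Stein interpolation for Schatten norms (see Beigi, 2013). It states that a bounded holomorphic matrix function on the strip $0\le\operatorname{Re}z\le1$ satisfies

$$\|F(\alpha)\|_{1/\alpha}\le\sup_t\|F(it)\|^{1-\alpha}\,\sup_t\|F(1+it)\|_1^\alpha .$$

Apply it to $F(z)=\rho^{z/2}Y\rho^{z/2}$, for any matrix $Y$. For Pauli strings $U,U'$ of weight at most $k$, Hölder's inequality and $\|\rho^{1-\alpha}\|_{1/(1-\alpha)}=1$ give

$$|\operatorname{tr}(\rho\,U'YU)|=\Big|\operatorname{tr}\Big(\rho^{1-\alpha}\,(\rho^{\frac\alpha2}U'\rho^{-\frac\alpha2})\,F(\alpha)\,(\rho^{-\frac\alpha2}U\rho^{\frac\alpha2})\Big)\Big|\le4\|Y\|^{1-\alpha}\|\psi Y\psi\|_1^\alpha.\tag{9}$$

Choose a single-qubit Pauli operator $A$ that anticommutes with $B$. Let

$$Y=[D,A]=2\sum_{P:\,PA=-AP}d_P\,PA .$$

Averaging conjugation over all $4^{|B|}$ Pauli strings $U$ on the support of $B$ keeps exactly the terms that act trivially there. The string $ABPA$ acts trivially there exactly when $P\succeq B$, and in that case it equals $BP$. Therefore

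$$2D^B=4^{-|B|}\sum_U(UAB)\,Y\,U .$$

Up to a phase, $UAB$ is a Pauli string of weight at most $k$. So (9) gives $|\operatorname{tr}\rho D^B|\le2L^{1-\alpha}S^\alpha$, and the claim follows from (8). ∎

## D. Proofs for Section 5.2

For $B\in\mathcal P$ with single-qubit factors $B_i$, let $\partial_B=\prod_{i\in\operatorname{supp}B}\mathrm{ad}_{B_i}$. This is a product of commuting derivations, and we let $\partial_I$ be the identity map. Define the *spread* seminorm $\mathsf s$ and the quantity $N$ by

$$\mathsf s(W)=\sum_{B\in\mathcal P}\|\partial_BW\|,\qquad N=\max_{A\in\mathcal P}\|[D,A]\psi\|_2 .$$

**Lemma 6.** For every $B\in\mathcal P$, we have $\|D^B\psi\|_2\le N$ and $|d_B|\le(6n)^{k-|B|}N$.

*Proof.* For Pauli strings $U$ on the support of $B$, define signs by $UBU=\chi(U)B$. Orthogonality of characters gives

$$BD^B=4^{-|B|}\sum_U\chi(U)\,UDU=4^{-|B|}\sum_U\chi(U)\,U[D,U].$$

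The second equality uses $UDU=D+U[D,U]$ and $\sum_U\chi(U)=0$. This proves the first claim.

By (8), $|d_B|\le N+\sum_{P\succ B}|d_P|$. At most $(3n)^j$ strings extend $B$ by $j$ qubits. The second claim follows by induction on $\ell=k-|B|$, because

$$1+\sum_{j=1}^\ell(3n)^j(6n)^{\ell-j}\le(6n)^\ell.\qquad∎$$

**Lemma 7.** For every matrix $W$, we have $\|[D,W]\psi\|_2\le N\,\mathsf s(W)$.

*Proof.* Left multiplication by a factor $P_i$ equals right multiplication by $P_i$ plus $\mathrm{ad}_{P_i}$. These maps commute for distinct qubits. Expanding their product over the factors of $P$ gives

$$PW=WP+\sum_{B\in\mathcal P:\,P\succeq B}(\partial_BW)\,BP .$$

Multiplying by $d_P$ and summing yields $[D,W]=\sum_{B\in\mathcal P}(\partial_BW)D^B$. Each $D^B$ now stands next to $\psi$, so Lemma 6 applies. ∎

**Lemma 8.** Let $v=2k\,49^k\Lambda$. For $\theta\in\Theta$, $A\in\mathcal P$ and real $t$,

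$$\mathsf s(A(t)-A)\le v|t|e^{v|t|}.$$

*Proof.* We first show that $\mathsf s(W(t))\le e^{v|t|}\mathsf s(W)$ for every $W$. Let $Z_B=\partial_B(W(t))$. By the Leibniz rule,

$$\dot Z_B=i[K,Z_B]+F_B,\qquad F_B=i\sum_{B=B'B'',\ B'\ne I}[\partial_{B'}K,\,Z_{B''}].$$

The sum runs over the ways to split the factors of $B$ into two groups, so $|B''|\le k-1$. The term $i[K,Z_B]$ generates an isometry. By Duhamel's formula and Grönwall's inequality, it suffices to prove $\sum_B\|F_B\|\le v\,\mathsf s(W(t))$.

The operator $\partial_{B'}P$ vanishes unless $\operatorname{supp}B'\subseteq\operatorname{supp}P$, which leaves at most $4^k$ choices of $B'$. When it is nonzero, it is a Pauli string supported in $\operatorname{supp}P$ times a scalar of modulus at most $2^k$. For any such string $P'$ and any matrix $Z$,

$$\|[P',Z]\|\le\sum_{i\in\operatorname{supp}P}\ \sum_{\sigma}\|[\sigma_i,Z]\|,$$

where $\sigma$ runs over the three Pauli matrices. The width bound on $\theta$ therefore gives

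$$\sum_B\|F_B\|\le8^k\Lambda\sum_{|B''|\le k-1}\ \sum_{i,\sigma}\|[\sigma_i,Z_{B''}]\| .$$

There are two kinds of summand.

- If $i\notin\operatorname{supp}B''$, the summand is $\|Z_{B''\sigma_i}\|$. Each string in $\mathcal P$ arises in this way at most $k$ times.
- If $i\in\operatorname{supp}B''$, the summand is at most $2\|Z_{B''}\|$. For each $B''\ne I$ there are at most $3k$ such pairs $(i,\sigma)$.

The total is at most $7k\,8^k\Lambda\,\mathsf s(W(t))\le v\,\mathsf s(W(t))$, as required.

Next, a Pauli string of weight $\ell$ has spread at most $7^\ell$. The operator $[K,A]$ is a combination of strings of weight at most $2k$, with total absolute coefficient at most $2k\Lambda$. Hence $\mathsf s([K,A])\le v$. The claim now follows from $A(t)-A=i\int_0^t[K,A](u)\,du$. ∎

**Proof of Theorem 1.** We need a frequency filter whose kernel in time decays faster than the spread grows. Put $\Omega=40v$ and

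$$q(\omega)=e^{1-\cosh(\omega/\Omega)},\qquad f(t)=\frac1{2\pi}\int q(\omega)e^{-i\omega t}\,d\omega .$$

Move the contour to $\operatorname{Im}\omega=-\Omega\operatorname{sign}t$. Since $\cos1>1/2$ and $\cosh u\ge1+u^2/2$,

$$|f(t)|\le\frac{\Omega e^{-\Omega|t|}}{2\pi}\int e^{1/2-u^2/4}\,du\le\Omega e^{-\Omega|t|}.$$

Let $A\in\mathcal P$ attain the maximum in $N$, and define

$$\tilde A(\tau)=\frac1{\sqrt{2\pi}}\int q(\omega)A_\omega(\tau)\,d\omega=\int f(t)e^{-t^2/2}A(\tau+t)\,dt .$$

The total mass of this kernel is

$$c_0=\int f(t)e^{-t^2/2}dt=\mathbb E_{\xi\sim N(0,1)}\,q(\xi)\ge\tfrac12 .$$

For $|\tau|\le1/\Omega$, Lemma 8 and the substitution $u=\Omega t$ give

$$\mathsf s\big(\tilde A(\tau)-c_0A\big)\le\frac1{40}\int(|u|+1)\,e^{-|u|+(|u|+1)/40}\,du\le\frac14 .$$

By Lemma 7, $c_0N\le\|[D,\tilde A(\tau)]\psi\|_2+N/4$. Absorbing the last term,

$$N\le4\,\|[D,\tilde A(\tau)]\psi\|_2\le4\int q(\omega)\,\|[D,A_\omega(\tau)]\psi\|_2\,d\omega .$$

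Average this over $|\tau|\le1/\Omega$, and apply Cauchy–Schwarz and (2) with $M=4n\Lambda$. The reciprocal of the weight in (2) is at most $e^{4|\omega|}$, so

$$N^2\le C\,\Omega\,mM\,\mathcal I(\theta)\int q(\omega)^2e^{4|\omega|}\,d\omega\le C\,\Omega^2\,\Gamma(4\Omega)\,mM\,\mathcal I(\theta).$$

The last step uses $2\cosh u\ge e^{|u|}$ and the substitution $x=e^{|\omega|/\Omega}$.

Finally, Lemma 6 gives $|d|_2^2\le m(6n)^{2k-2}N^2$. Since $\Omega=O(\Lambda)$ and $m\le(4n)^k$, the theorem follows. ∎

## E. Proofs for Section 6

We analyze the ideal measurements of Lemma 1. Implementing each one to total variation error $\delta/(2\mathsf N)$ changes the law of the whole run by at most $\delta/2$. The time per copy is then $n^{O(k)}\mathrm{poly}(\Lambda,\log(\mathsf N/\delta))$, which is absorbed in the stated bounds.

**Proof of Theorem 2.** Let $w=16\Delta$, and define

$$|x|_{w,\infty}=\max_Pw^{|P|}|x_P|,\qquad|x|_{w,\mathrm{loc}}=\max_i\sum_{P\ni i}w^{|P|}|x_P| .$$

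A stage begins with $\theta^0$ and $r$ satisfying the invariant

$$\operatorname{supp}\theta^0\subseteq\operatorname{supp}\theta^*,\qquad|\theta^0-\theta^*|_{w,\infty}\le r.\tag{10}$$

This holds initially with $\theta^0=0$ and $r=w^k\beta$. We show how to halve $r$.

*Step 1: the constraint set.* Let

$$\mathcal C=\{\theta\in\Theta:\ |\theta-\theta^0|_{w,\mathrm{loc}}\le\Delta r\}.$$

By (10) and the degree bound, $\theta^*\in\mathcal C$. (If $\mathcal C$ is empty, an earlier stage has failed and the algorithm stops.) Every $\theta\in\mathcal C$ satisfies

$$|d|_{w,\mathrm{loc}}\le2\Delta r,\qquad L\le4\Delta r,\qquad\max\{\|D\|,|d|_2\}\le R:=2n\Delta r.\tag{11}$$

*Step 2: making $S$ small.* Run (3) for $T$ steps from any point of $\mathcal C$, with step size $\eta=R/(5\sqrt{mT})$. Let $\bar\theta\in\mathcal C$ be the average iterate. Summing (4) gives

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal I(\theta_t)\le5R\sqrt{m/T}.$$

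By convexity of $S$, Lemma 4 and Jensen's inequality,

$$\mathbb E\,S(\bar\theta)\le CM^2\big(mR\sqrt{m/T}\big)^{1/2}+4e^{-M^2/16}R .$$

Put $\zeta=(64\Delta w^k)^{-1/\alpha}=e^{-O(\Lambda)}$. Choose $M=C_1n\Lambda$ with $C_1\ge4$ large enough that the second term is at most $\zeta\Delta r/2$. Then choose

$$T=\big\lceil C_2M^8m^3n^2\zeta^{-4}r^{-2}\big\rceil$$

with $C_2$ large enough that the first term is also at most $\zeta\Delta r/2$. By Markov's inequality, $S(\bar\theta)\le4\zeta\Delta r$ with probability at least $3/4$.

*Step 3: recovering the coefficients.* On this event, Lemma 5 and (11) give, for every $B\in\mathcal P$,

$$w^{|B|}\,|\bar\theta_B-\theta^*_B|\le\frac{2\Delta r}{w}+2w^k\cdot4\Delta r\,\zeta^\alpha=\frac r8+\frac r8=\frac r4 .$$

Repeat Step 2 independently $O(\log(1/\delta'))$ times, and let $\tilde\theta$ be the coordinatewise median. With probability at least $1-\delta'$, most of the runs succeed, and then $|\tilde\theta-\theta^*|_{w,\infty}\le r/4$.

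Set to zero every coordinate with $w^{|P|}|\tilde\theta_P|\le r/4$. This removes all coordinates outside $\operatorname{supp}\theta^*$ and leaves a weighted error of at most $r/2$. So (10) holds with $r/2$.

*Step 4: total cost.* Stop when $r\le\beta\epsilon$, and output $\hat h=\theta^0/\beta$. The $j$th stage from the end has $r>2^{j-1}\beta\epsilon$, and we run it with $\delta'=2^{-j-1}\delta$. The total failure probability is at most $\delta/2$. Since $r\le w^k\Lambda$, the ceiling in $T$ costs only a factor $O(\Lambda^2)$. The number of copies is therefore at most

$$e^{O(\Lambda)}n^{O(k)}(\beta\epsilon)^{-2}\sum_{j\ge1}4^{-j}\big(j+\log(1/\delta)\big).$$

As $\Lambda\le1+\beta\Delta$, this is the claimed bound. ∎

**Proof of Corollary 1.** Theorem 2 gives sufficiency. For necessity, compare the Hamiltonians $Z_1$ and $Z_1/2$. Their Gibbs states are diagonal and agree on all other qubits. In each of them, the first qubit is excited with probability at most $e^{-\beta}$. So their $\mathsf N$-fold tensor powers are within trace distance $\mathsf Ne^{-\beta}$. A learner with accuracy $1/5$ and success probability $2/3$ distinguishes the two, which requires $\mathsf N\ge e^\beta/3$. ∎

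**Proof of Theorem 3.** Run (3) with $\mathcal C=\Theta$, $\theta_1=0$ and $\eta_t=1/(\mu(t+1))$. Let $a_t=\mathbb E|\theta_t-\theta^*|_2^2$ and $b=25m/\mu^2$. By (4) and Theorem 1,

$$a_{t+1}\le\frac{t-1}{t+1}\,a_t+\frac{b}{(t+1)^2}.$$

Hence $a_2\le b/4$, and by induction $a_t\le b/t$ for all $t\ge2$.

Take $T=1+\lceil4b/(\beta\epsilon)^2\rceil$. By Markov's inequality, $|\theta_T-\theta^*|_2\le\beta\epsilon$ with probability at least $3/4$. The coordinatewise median of $O(\log(1/\delta))$ independent runs, divided by $\beta$, is then within $\epsilon$ of $h$ in every coordinate with probability at least $1-\delta/2$.

Each run uses $mT$ copies. Since $\beta\epsilon\le\Lambda$, the bound on $\mu$ in Theorem 1 gives the stated cost. ∎
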